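# The Exact Privacy–Variance Frontier of Randomized Experiments with Sensitive Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusters and other covariates make a randomized experiment more precise, through the assignment or through the weights of the estimator. Both uses reveal information about the covariates. We determine exactly how much precision survives when this information must be differentially private. We work with Gaussian differential privacy at level $\mu$, with $\mu^2\log n\to0$ and an arbitrarily small polynomial failure probability. For every covariate distribution, the optimal variance operators are, up to a factor $1+o(1)$, the operators $\rho(n\mu^2K)$. Here $K$ ranges over kernels of diameter at most one, and $\rho(s)=1+s/2-\sqrt{s+s^2/4}$. Every private combination of assignment and linear adjustment is dominated by one of these operators, for all outcome functions at once. Each is attained by an efficient design with no adjustment. For equally likely clusters of expected size $k$, the optimal design leaves a fraction $\rho(\mu^2k/2)$ of the between-cluster variance. We also find the exact fraction for such clusters under pure differential privacy.

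## 1 Introduction

Experimenters reduce variance by grouping similar units. Javanmard, Mirrokni and Pouget-Abadie (2025) showed that clusters also help when outcomes must be privatized. Their analysis treats the clusters and the treatment assignment as public. For sensitive clusters, they suggest spending part of the privacy budget on a private clustering.

This leaves open what a sensitive clustering is worth. An assignment that balances the clusters carries information about them, and so do post-stratification weights. Finer clusters explain more variance, but they are harder to use privately. It is also unclear whether the budget should be spent on the assignment or on the estimator.

**Motivating application.** A platform knows its users' countries, neighborhoods or health-related interests. It tells an advertiser which users were treated, and may attach a weight to each user. The advertiser later computes treatment effects on metrics of its own. The platform wants these estimates to be precise without disclosing any user's covariates. Since it does not know the metrics, it needs to know which variances can be achieved *simultaneously*.

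We answer this question in the high-privacy regime. Theorems 3.1–3.3 identify the whole frontier, with sharp constants, for every covariate distribution. They have three consequences.

- Within the class of linear estimators with private weights, the entire budget should go to the assignment.
- A Gaussian mechanism with signal-to-noise ratio $s$ explains a fraction $s/(1+s)$ of the imbalance of a fair-coin assignment. At the same privacy level, the optimal design removes a fraction $1-\rho(s)$. This is always larger, and is about $\sqrt s$ for small $s$.
- Halving the between-cluster variance requires clusters of size $(1+o(1))/\mu^2$, and that size suffices.

**Organization of the paper.** Section 2 sets up the problem. Section 3 presents the design and the main theorems. Section 4 evaluates the frontier in examples and treats pure differential privacy. The proofs are in the Appendix.

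### 1.1 Related works

**Private causal inference.** Javanmard et al. (2025), Ohnishi and Awan (2023) and Niu et al. (2022) privatize data or estimates for a given assignment mechanism. Li, Shi and Simchi-Levi (2024) study private adaptive experiments in a bandit model. Our question is how much correlation between units a private assignment or weighting can create.

**Covariate balance and discrepancy.** Kallus (2018) studies designs that balance a kernel. Harshaw, Sävje, Spielman and Zhang (2024) bound the variance of the Gram–Schmidt Walk design by a ridge regression loss, and our Lemma A.1 has that form. Guo, Spielman and Zhang (2026) obtain subgaussian balancing from an Ising model. These results do not concern privacy. Dupré la Tour (2026) constructs low-discrepancy colorings that protect single matrix entries. We know of no earlier exact description of the variances achievable under covariate privacy.

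**Optimal Gaussian noise.** Edmonds, Nikolov and Ullman (2020) and Nikolov and Tang (2024) show that Gaussian factorization mechanisms are nearly optimal for linear queries. Wei, Bienstock and Polychroniadou (2026) prove asymptotic optimality among additive mechanisms in high dimension. The error of these mechanisms appears as one limit of our frontier.

**Borrowed techniques.** Our sampling step is a version of the randomized nearest-plane algorithm of Klein (2000). The same linear feedback is used in quantization (Frantar et al., 2023). The safeguard before it is propose-test-release (Dwork and Lei, 2009). The lower bound combines a leave-one-out calculation in the style of fingerprinting (Dwork et al., 2015) with the Cramér–Rao argument.

## 2 Estimand, Privacy Model, and Two Baselines

**Causal objective.** Unit $j\in\{1,\dots,n\}$ has a covariate $x_j\in\mathcal X$ and potential outcomes $y_j(1),y_j(-1)$. The units are i.i.d., with outcomes of finite variance, and $x_j$ has law $P$. We take $\mathcal X$ finite and $P$ of full support. The error terms in Section 3 do not depend on $P$ or $|\mathcal X|$. The estimand is $\tau=\frac1n\sum_j(y_j(1)-y_j(-1))$.

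A *scheme* is a randomized map from $X=(x_1,\dots,x_n)$ to an assignment $z\in\{\pm1\}^n$ and weights $w\in[-n,n]^n$, normalized by $\mathbb E\sum_jw_jz_j=n$. It may depend on $P$. Its estimator is
$$\hat\tau=\frac2n\sum_jw_j\,y_j(z_j).$$
Every unbiased estimator of this form satisfies the normalization. Subject to the bound on the weights, schemes include stratification, matching, post-stratification and least-squares adjustment on privatized covariates. A *design* is a scheme with $w=z$. When its treatment probabilities are $1/2$, $\hat\tau$ is the Horvitz–Thompson estimator.

Let $\mathcal H$ be the space of mean-zero functions in $L^2(P)$. Write
$$\tfrac12\big(y_j(1)+y_j(-1)\big)=\bar y+f(x_j)+e_j,$$
where $\bar y$ is a constant, $f\in\mathcal H$ and $\mathbb E[e_j\mid x_j]=0$. Put $\sigma^2=\mathbb Ee_j^2$. If $x_j$ is a cluster label, then $\|f\|^2$ and $\sigma^2$ are the between-cluster and within-cluster variances. If $w=z$, or if the treatment has no effect on any unit, then
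$$\frac n4\,\mathbb E(\hat\tau-\tau)^2=\frac1n\mathbb E\Big(\sum_jw_j(\bar y+f(x_j))\Big)^2+\frac1n\sum_j\mathbb E\,w_j^2e_j^2.\tag{1}$$

**Definition 2.1 (Variance operator).** The variance operator of a scheme is the symmetric operator $\Sigma$ on $\mathcal H$ given by
$$\langle f,\Sigma f\rangle=\frac1n\mathbb E\Big(\sum_jw_jf(x_j)\Big)^2.$$

Independent fair coins give $\Sigma=I$, and perfect balance gives $\Sigma=0$.

**Privacy setting.** We use Gaussian differential privacy (Dong, Roth and Su, 2022) with a failure probability. Let $\Phi$ be the standard normal distribution function, and let $G_\mu(u)=\Phi(\Phi^{-1}(u)+\mu)$.

**Definition 2.2.** A scheme is *$(\mu,\delta)$-private* if, for all $X,X'$ differing in one unit and every event $E$,
$$\mathbb P_X\big((z,w)\in E\big)\le G_\mu\Big(\mathbb P_{X'}\big((z,w)\in E\big)\Big)+\delta.$$

This requirement covers all datasets, whether or not they resemble a sample from $P$. It implies $(\varepsilon,2\delta)$-differential privacy with $\varepsilon=\mu\sqrt{2\log(1/\delta)}+\mu^2/2$. Except in Theorem 4.5, we assume
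$$n\to\infty,\qquad 1/n\le\mu^2=o(1/\log n),\qquad\delta=n^{-b}\ \text{ for a fixed }b\ge4.\tag{2}$$
The upper bound on $\mu$ says that $\varepsilon\to0$, however slowly.

**Remark 2.3.** Outcomes can be protected separately by an unbiased per-unit randomizer, such as the debiased Uniform-Prior-DP mechanism of Javanmard et al. (2025). The privacy guarantees compose. The added variance is the same for all designs with treatment probabilities $1/2$.

**Stratified randomization.** If a cluster of even size is split exactly in half, the assignments of its other members determine $z_i$. Once unit $i$ moves to another cluster, this prediction fails with probability $1/2$. Ordinary stratification is therefore not private for any $\delta<1/2$.

**A Gaussian-noise baseline.** Let $\mathcal K$ be the convex set of positive semidefinite operators $K$ on $\mathcal H$ whose eigenvalues $\lambda_l$ and orthonormal eigenfunctions $\psi_l$ satisfy
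$$\sum_l\lambda_l\big(\psi_l(x)-\psi_l(x')\big)^2\le1\qquad\text{for all }x,x'\in\mathcal X.\tag{3}$$
We call these the *kernels of diameter at most one*. Given such a kernel, one can flip fair coins and publish the sums $\sqrt{\lambda_l}\sum_jz_j\psi_l(x_j)$ with independent $N(0,\mu^{-2})$ noise. This release is $(\mu,0)$-private. An analyst who knew $f$ could subtract the best linear prediction of the imbalance, which would leave the operator $(I+n\mu^2K)^{-1}$.

## 3 The Kernel-DP Design

For $s\ge0$, let $\rho(s)$ be the root in $(0,1]$ of $(1-r)^2/r=s$:
$$\rho(s)=1+\frac s2-\sqrt{s+\frac{s^2}4}.$$
Functions of symmetric operators are defined spectrally. We write $[m]_\kappa$ for $m$ clipped to $[-\kappa,\kappa]$.

> **Algorithm 1: the Kernel-DP design**
>
> **Parameters:** $K\in\mathcal K$, privacy level $\mu$, tolerance $\eta\in(0,1/2)$.
>
> **Input:** covariates $x_1,\dots,x_n$. **Output:** an assignment $z$, with $w=z$.
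>
> 1. Set $\mu_0=\mu/(1+6\eta)$, $\beta=3\mu_0^2/\eta$ and $\kappa=\min\{1/2,(\beta\log n)^{1/4}\}$.
> 2. Set $t_l=1/\rho(n\mu_0^2\lambda_l)-1$, and discard every $l$ with $t_l<\eta$. Add the function $\psi_0\equiv1$ with $t_0=n\mu_0^2/\eta$. Let $T=\operatorname{diag}(t_l)$ and $v_j=\big(\sqrt{t_l/n}\,\psi_l(x_j)\big)_l$.
> 3. *Test.* Let $\Theta(X)$ be the largest eigenvalue of $(I+T)^{-1/2}\big(I+\sum_jv_jv_j^\top\big)(I+T)^{-1/2}$. Add centered Gaussian noise of standard deviation $\beta/(\eta\mu_0)$. If the result exceeds $1+2\eta^2$, return independent fair signs.
> 4. *Sample.* Otherwise, let $R_j=\big(I+\sum_{j'>j}v_{j'}v_{j'}^\top\big)^{-1}$. For $j=1,\dots,n$, compute $m_j=-v_j^\top R_{j-1}\sum_{j'<j}z_{j'}v_{j'}$ and draw $z_j\in\{\pm1\}$ with mean $[m_j]_\kappa$.

Each unit corrects only its share of the current imbalance and leaves the rest to later units. Given the vectors $v_j$, the algorithm runs in time polynomial in $n$. Below, $\eta=\eta_n$ tends to zero sufficiently slowly. This choice and every $o(1)$ in this section depend only on $b$ and the sequence $\mu$.

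### 3.1 Privacy guarantee

**Theorem 3.1.** Assume (2). For all large $n$, all $P$ and all $K\in\mathcal K$, Algorithm 1 is $(\mu,\delta)$-private.

The proof is in Appendix A.3. For intuition, consider one direction with weight $t$. The design behaves like a tilt of the normalized imbalance $U$ by $e^{-tU^2/2}$, which leaves $U$ with variance $r=1/(1+t)$. A unit's privacy loss is proportional to the slope $tU$. This slope has variance $t^2/(1+t)=(1-r)^2/r$, the expression that defines $\rho$. The test rules out datasets on which this calculation would be too optimistic.

### 3.2 Variance guarantee and optimality

**Theorem 3.2.** Assume (2). Under Algorithm 1, $\hat\tau$ is unbiased for $\tau$ conditionally on all covariates and potential outcomes. Moreover,
$$\Sigma\preceq(1+o(1))\,\rho(n\mu^2K),$$
and for every outcome distribution,
$$\frac n4\,\mathbb E(\hat\tau-\tau)^2\le\sigma^2+(1+o(1))\big\langle f,\rho(n\mu^2K)f\big\rangle+o(1)\frac{\bar y^2}{n\mu^2}.$$

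Our main theorem shows that no scheme improves on this family.

**Theorem 3.3.** Assume (2). For every $P$ and every $(\mu,\delta)$-private scheme, there is a kernel $K\in\mathcal K$ such that
$$\Sigma\succeq(1-o(1))\,\rho(n\mu^2K).$$
With the same $K$, every outcome distribution with $\bar y=0$ and no treatment effect satisfies
$$\frac n4\,\mathbb E(\hat\tau-\tau)^2\ge(1-o(1))\Big(\sigma^2+\big\langle f,\rho(n\mu^2K)f\big\rangle\Big).$$

The proofs are in Appendices A.4 and A.5. The kernel in Theorem 3.3 records what the scheme reveals about individual covariates. It does not depend on $f$. Running Algorithm 1 with that kernel therefore matches or improves the scheme's variance operator in all directions, up to a factor $1+o(1)$.

The function $\rho$ is operator convex. Hence the best private scheme for a prior on $f$, or for the worst case over a class of functions, is found by convex optimization over $\mathcal K$.

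## 4 Worked Examples

The corollaries below assume (2) and are proved in Appendix A.6.

**Example 1 (One clustering).**

**Corollary 4.1.** Let $P$ be uniform on $C\ge2$ clusters, and let $k=n/C$. Over all private schemes, the smallest average eigenvalue and the smallest top eigenvalue of $\Sigma$ both equal $(1+o(1))\rho(\mu^2k/2)$.

The quality of a sensitive clustering is thus measured by
$$\text{within-cluster variance}\;+\;\rho(\mu^2k/2)\times\text{between-cluster variance}.$$
The table evaluates the limiting fraction of between-cluster variance that is removed.

| $\mu^2k$ | 0.02 | 0.2 | 1 | 4 | 20 |
|---|---|---|---|---|---|
| Gaussian-noise baseline | 1.0% | 9.1% | 33.3% | 66.7% | 90.9% |
| Optimal design | 9.5% | 27.0% | 50.0% | 73.2% | 91.6% |

**Example 2 (Nested clusterings).** Let $C_2$ equally likely regions be divided evenly among $C_1$ countries, with $2\le C_1<C_2$. Let $\mathcal H_1\subset\mathcal H$ consist of the functions of the country, and let $\mathcal H_2$ be its orthogonal complement. Let $r_a$ be the maximum of $\langle f,\Sigma f\rangle$ over unit vectors $f\in\mathcal H_a$.

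**Corollary 4.2.** Up to factors $1+o(1)$, the achievable upper bounds on $(r_1,r_2)$ are exactly the pairs at least as large as some $(\rho(s_1),\rho(s_2))$ with $s_1,s_2\ge0$ and
$$\max\big\{C_1s_1+(C_2-C_1)s_2,\ C_2s_2\big\}\le n\mu^2/2.$$

**Example 3 (Many covariates).**

**Corollary 4.3.** For every $P$ and every private scheme, each $d$-dimensional subspace of $\mathcal H$ contains a unit vector $f$ with $\langle f,\Sigma f\rangle\ge(1-o(1))\rho(n\mu^2/(2d))$. If $P$ is uniform on $\{\pm1\}^d$, the optimal worst case over linear functions of unit norm is $(1+o(1))\rho(n\mu^2/(4d))$.

**Example 4 (Few covariates).**

**Corollary 4.4.** Fix $P$ and a finite set $\mathcal F\subset\mathcal H$, and let $n\mu^2\to\infty$. Then
$$\inf_{\text{private schemes}}\ \max_{f\in\mathcal F}\ \mathbb E\Big(\sum_jw_jf(x_j)\Big)^2=\frac{1+o(1)}{\mu^2}\inf_{K\in\mathcal K,\,K\succ0}\ \max_{f\in\mathcal F}\langle f,K^{-1}f\rangle.$$

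The right side is the error of the best Gaussian factorization mechanism for the queries in $\mathcal F$. In this limit, balancing a set of sums privately costs the same as releasing them with Gaussian noise.

**Example 5 (Pure differential privacy).** For $a>0$, let $r(a)$ be the variance of the density proportional to $e^{-u^2/2-a|u|}$:
$$r(a)=1+a^2-\frac{a\,\Phi'(a)}{1-\Phi(a)}.$$

**Theorem 4.5.** Let $P$ be uniform on $C$ clusters and $k=n/C$. Suppose $C,k\to\infty$ and $\varepsilon\sqrt k\to2a\in(0,\infty)$. Every $\varepsilon$-differentially private design satisfies $\operatorname{tr}\Sigma/(C-1)\ge r(a)-o(1)$. Some $\varepsilon$-differentially private design with treatment probabilities $1/2$ has $\Sigma=(r(a)+o(1))I$.

This theorem, proved in Appendix A.7, needs no relation between $\varepsilon$ and $\log n$. Since $1-r(a)\sim\sqrt{2/\pi}\,a$ for small $a$, the gain again grows as the square root of the cluster size.

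## 5 Conclusion

In the high-privacy regime, the value of sensitive covariates to an experiment is described by one function $\rho$ and one convex set $\mathcal K$. A sequential design attains the whole frontier, and private reweighting adds nothing to it. We have not determined the frontier for fixed $\mu$, or shown that it is attained with $\delta=0$. The lower bound concerns linear estimators whose weights are private and chosen before outcomes are seen. It does not cover a curator who fits a model to covariates and outcomes together and releases only an estimate.

## A Appendix

### A.1 Notation and standard facts

A quantity is *negligible* if it is $O(n^{-c})$ for every fixed $c$. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm.

The equation $\rho+1/\rho=s+2$ gives $1/(s+2)\le\rho(s)\le1/(s+1)$. It also identifies $\rho$ as the Stieltjes transform of a shifted semicircle law:
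$$\rho(s)=\int_0^4\frac1{s+t}\,\frac{\sqrt{t(4-t)}}{2\pi}\,dt.\tag{4}$$
Thus $\rho$ is operator decreasing and operator convex, and $\rho(cs)\ge\rho(s)/c$ for $c\ge1$. The function $-\log\rho(s)=2\operatorname{arsinh}(\sqrt s/2)$ is concave and vanishes at zero, so
$$\rho(s+s')\ge\rho(s)\rho(s').\tag{5}$$

The function $G_\mu$ is increasing and concave. It satisfies $u\le G_\mu(u)\le e^{\mu^2/2}\sqrt u$ and $G_\mu\circ G_{\mu'}=G_{\mu+\mu'}$.

Put $\mathcal I(u)=\Phi'(\Phi^{-1}(u))$. Then $\mathcal I(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$. A standard normal variable $N$ satisfies $|\mathbb E[N1_E]|\le\mathcal I(\mathbb P(E))$ for every event $E$.

We use Azuma's inequality and three other standard bounds.

- *Freedman's inequality.* A martingale started at zero, with increments bounded by $L$ and total conditional variance at most $V$, has $L^p$ norm $O(\sqrt{Vp}+Lp)$.
- *Berry–Esseen in $W_1$.* A Rademacher sum with coefficients $a_j$ is within Wasserstein distance $O(\max_j|a_j|)$ of $N(0,\sum_ja_j^2)$.
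- *Matrix Chernoff* (Tropp, 2012). Let independent positive semidefinite $d\times d$ matrices have norms at most $\beta$ and expected sum $I$. For $0<u\le1$, the top eigenvalue of their sum exceeds $1+u$ with probability at most $de^{-u^2/(3\beta)}$.

In A.2–A.4 we fix $\eta$. Then $\beta\asymp\mu^2$, $\kappa\to0$ and $\kappa^2/(\beta\log n)\to\infty$. All estimates are uniform in $P$, $K$ and the dataset, so a diagonal argument allows $\eta\to0$ at the end.

### A.2 The features and the sampler

Let $\Delta$ be the difference of the feature vectors of two covariate values. For $l\ne0$ we have $t_l^2/(1+t_l)=n\mu_0^2\lambda_l$. Also, $t_l/(1+t_l)\ge\eta/2$ for every retained $l\ne0$. Hence (3) gives
$$\Delta^\top T(I+T)^{-1}\Delta\le\mu_0^2,\qquad\|\Delta\|^2\le2\mu_0^2/\eta.\tag{6}$$
The nonconstant features have mean zero, so their squared norm is also at most $2\mu_0^2/\eta$. Adding the constant feature gives $\|v_j\|^2\le\beta$. Finally, $\mathbb E\sum_jv_jv_j^\top=T$, so the dimension is at most $1+n\beta/\eta\le n$ for large $n$.

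We now study step 4 for arbitrary fixed vectors with $\|v_j\|^2\le\beta$. Define
$$q_j=v_j^\top R_jv_j,\qquad h_j=R_j\sum_{j'\le j}z_{j'}v_{j'},\qquad\xi_j=z_j-[m_j]_\kappa,\qquad\tilde h_j=\sum_{j'\le j}\xi_{j'}R_{j'}v_{j'}.$$
Then $q_j\le\beta$, $m_j=-v_j^\top h_{j-1}$, and the $\xi_j$ are martingale differences.

**Lemma A.1.** The sampler has the following properties.

1. For every $\theta$, $\sum_j(\theta^\top R_jv_j)^2\le(1+\beta)\,\theta^\top(I-R_0)\theta$.
2. Outside an event of negligible probability, $|m_j|<\kappa$ and $h_j=\tilde h_j$ for all $j$.
3. For every $u\in\mathbb R^n$,
$$\mathbb E(u^\top z)^2\le(1+o(1))\min_\theta\Big\{\sum_j(u_j-\theta^\top v_j)^2+\|\theta\|^2\Big\}.$$

*Proof.* The Sherman–Morrison formula gives
$$R_j-R_{j-1}=\frac{R_jv_jv_j^\top R_j}{1+q_j},\qquad R_{j-1}v_j=\frac{R_jv_j}{1+q_j}.\tag{7}$$
Summing the first identity and using $R_n=I$ proves part 1.

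From $R_{j-1}^{-1}=R_j^{-1}+v_jv_j^\top$ we obtain
$$h_j=h_{j-1}+(z_j-m_j)R_jv_j.\tag{8}$$
By part 1 and Azuma's inequality, $|v_j^\top\tilde h_{j-1}|<\kappa$ for all $j$, except with probability at most $2ne^{-\kappa^2/(4\beta)}$. On this event, induction with (8) shows that no clipping occurs and $h_j=\tilde h_j$. This proves part 2.

Identity (8) holds for every real vector $z$. It implies
$$h_j^\top R_j^{-1}h_j-h_{j-1}^\top R_{j-1}^{-1}h_{j-1}+z_j^2=(1+q_j)(z_j-m_j)^2.$$
Let $M$ be the Gram matrix of the $v_j$, and write $z-m=Bz$ with $B$ unit lower triangular. Summing over $j$ gives $I+M\preceq(1+\beta)B^\top B$. On the event in part 2 we have $z=B^{-1}\xi$, and $\mathbb E\xi\xi^\top\preceq I$. Therefore
$$\mathbb E(u^\top z)^2\le(1+\beta)\,u^\top(I+M)^{-1}u+\text{negligible}\cdot\|u\|^2.$$
The last term is absorbed because $\|M\|\le n\beta$. The minimum in part 3 equals $u^\top(I+M)^{-1}u$. ∎

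### A.3 Proof of Theorem 3.1

We first bound the privacy loss of the sampler along a segment.

**Lemma A.2.** Let $v_i$ move along a segment with velocity $\Delta$ as $\alpha$ runs over $[0,1]$, with the other vectors fixed and all squared norms at most $\beta$. Let $\mathbb P_\alpha$ be the law of the sampler, and put $\nu=(1+4\eta)\mu_0$. Suppose $\Delta^\top(I-R_0)\Delta\le\nu^2$ along the segment. Then for large $n$ and every $E\subseteq\{\pm1\}^n$,
$$\mathbb P_1(E)\le G_{(1+o(1))\nu}(\mathbb P_0(E))+\delta.$$

*Proof.* A dot denotes differentiation in $\alpha$ with $z$ fixed. The probabilities $\mathbb P_\alpha(z)$ are positive and Lipschitz in $\alpha$, so the score $\Lambda=\partial_\alpha\log\mathbb P_\alpha(z)$ exists for almost every $\alpha$. Fix such an $\alpha$.

**Computing the score.** Set
$$a_j=\Delta^\top R_jv_j,\qquad a_j'=v_i^\top R_jv_j,\qquad A_j=\Delta^\top\tilde h_j,\qquad A_j'=v_i^\top\tilde h_j.$$
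We have $|a_j|,|a_j'|\le2\beta$. Lemma A.1 gives $\sum_ja_j^2\le(1+\beta)\nu^2$ and $\sum_ja_j'^2\le2\beta$.

Let $\mathcal G$ be the event that part 2 of Lemma A.1 holds and $|A_j|,|A_j'|\le\kappa$ for all $j$. Its complement has negligible probability by Azuma's inequality. On $\mathcal G$, differentiating $m_j$ and using (7) gives
$$\dot m_j=\begin{cases}\dfrac{a_jA_{j-1}'+a_j'A_{j-1}}{1+q_j}-1_{\{j=i\}}A_{i-1},&j\le i,\\[2ex]-\dfrac{z_ia_j}{1+q_j},&j>i,\end{cases}
\qquad\qquad\Lambda=\sum_j\frac{\xi_j\dot m_j}{1-m_j^2}.$$

Realize $z_j$ as the sign of $[m_j]_\kappa+\Upsilon_j$, where the $\Upsilon_j$ are independent and uniform on $[-1,1]$. Let $z_j^\circ$ be the sign of $\Upsilon_j$. These are independent fair signs, and $z_j\ne z_j^\circ$ with conditional probability at most $\kappa/2$. Define
$$S=\sum_{j\ne i}a_jz_j^\circ,\qquad c_j=\frac1{(1+q_j)(1-[m_j]_\kappa^2)}.$$
The $c_j$ are predictable and equal $1+O(\kappa)$. On $\mathcal G$ we have $\Lambda=-z_iS+\mathcal R$, where
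$$\begin{aligned}\mathcal R={}&\sum_{j\le i}c_j\xi_j\big(a_j[A_{j-1}']_\kappa+a_j'[A_{j-1}]_\kappa\big)-\big((1+q_i)c_i\xi_i-z_i\big)A_{i-1}\\&-z_i\Big(\sum_{j<i}a_j(\xi_j-z_j^\circ)+\sum_{j>i}a_j(c_j\xi_j-z_j^\circ)\Big).\end{aligned}$$

**Bounding the remainder.** The first term of $\mathcal R$ is a martingale with increments $O(\kappa(|a_j|+|a_j'|))$. The second is $O(\kappa|A_{i-1}|)$. The bracket in the third is a martingale with increments $O(\beta)$ and conditional variances $O(\kappa a_j^2)$. Freedman's inequality gives
$$\|\mathcal R\|_p=O\big(\sqrt{\kappa\beta p}+\beta p\big).$$
This is $o(\nu\sqrt p)$ uniformly for $p=O(\log n)$.

Let $u=\mathbb P_\alpha(E)\in[\delta^3,1/2]$. Hölder's inequality with $p=1+\log(1/u)$ gives
$$\mathbb E|\mathcal R|1_E\le eu\|\mathcal R\|_p=o(\nu\,\mathcal I(u)).$$
Since $\|h_j\|,\|\tilde h_j\|\le2n\sqrt\beta$ always, each of $\Lambda$, $S$ and $\mathcal R$ is $O(n^2)$. Their contributions from $\mathcal G^c$ are therefore negligible, and so are also $o(\nu\,\mathcal I(u))$.

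**Bounding the main term.** The subgaussian bound for $S$ and Jensen's inequality give
$$\mathbb E|S|1_E\le(1+o(1))\,\nu u\sqrt{2\log(2/u)}.$$
Also, $z_iS$ is within $O(\sqrt\kappa\,\nu)$ of $z_i^\circ S$ in $L^1$, and $z_i^\circ S$ has the law of $S$. The Berry–Esseen bound therefore gives
$$|\mathbb E\,z_iS1_E|\le\nu\,\mathcal I(u)+o(\nu).$$
Use the first estimate for $u\le u_0$ and the second for $u>u_0$, and let $u_0\to0$ slowly. For $u>1/2$, pass to the complement of $E$, using $\mathbb E\Lambda=0$. We conclude that, uniformly,
$$|\partial_\alpha\mathbb P_\alpha(E)|=|\mathbb E\Lambda1_E|\le\nu'\,\mathcal I(\mathbb P_\alpha(E))\qquad\text{whenever }\mathbb P_\alpha(E)\in[\delta^3,1-\delta^3],$$
with $\nu'=(1+o(1))\nu$.

**Integrating.** Let $u_\alpha$ be $\mathbb P_\alpha(E)$ clipped to $[\delta^3,1-\delta^3]$. Then $\Phi^{-1}(u_\alpha)$ is $\nu'$-Lipschitz. By concavity of $G_{\nu'}$,
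$$\mathbb P_1(E)\le G_{\nu'}(\mathbb P_0(E)+\delta^3)+\delta^3\le G_{\nu'}(\mathbb P_0(E))+G_{\nu'}(\delta^3)+\delta^3.$$
The last two terms sum to at most $\delta$ for large $n$. ∎

Now fix neighbors $X,X'$ and an event $E$. Let $p(X_1,X_2)$ be the probability of $E$ when the test uses $X_1$ and the sampler uses $X_2$. We claim that
$$p(X,X)\le G_{(1+5\eta)\mu_0}\big(p(X,X')\big)+\delta.\tag{9}$$

If $\Theta(X)>1+3\eta^2$, the test passes with negligible probability, since its noise has standard deviation $3\mu_0/\eta^2$. In this case (9) holds.

Suppose instead that $\Theta(X)\le1+3\eta^2$. Replacing one vector by another of squared norm at most $\beta$ changes $\Theta$ by at most $\beta$. Thus $\Theta\le1+4\eta^2$ along the segment from $X'$ to $X$, which gives $R_0\succeq(I+T)^{-1}-4\eta^2I$. By (6),
$$\Delta^\top(I-R_0)\Delta\le(1+8\eta)\mu_0^2\le\nu^2.$$
Lemma A.2 applies. Mixing with fair signs preserves its conclusion by concavity, and this proves (9).

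The test is a Gaussian mechanism with sensitivity $\beta$, so $p(X,X')\le G_{\eta\mu_0}(p(X',X'))$. Together with (9), this gives $p(X,X)\le G_\mu(p(X',X'))+\delta$. ∎

### A.4 Proof of Theorem 3.2

For every $X$, the law of $z$ is invariant under $z\mapsto-z$. Each treatment probability is therefore $1/2$, and $\hat\tau$ is unbiased.

The matrix in the test has expectation $I$. Split its deterministic part into pieces of norm at most $\beta$ and apply the matrix Chernoff bound. It shows that $\Theta(X)>1+\eta^2/2$ with negligible probability. One unit changes $\Theta$ by at most $\beta$, so the test fails with negligible probability even conditionally on any value of one $x_j$.

Put $u_j=\bar y+f(x_j)$. Failure of the test contributes a negligible multiple of $\bar y^2+\|f\|^2$ to $\mathbb E(u^\top z)^2$. For the other branch, use part 3 of Lemma A.1 and move the minimum outside the expectation over $X$. With $f_l=\langle f,\psi_l\rangle$,
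$$\frac1n\min_\theta\mathbb E\Big[\sum_j(u_j-\theta^\top v_j)^2+\|\theta\|^2\Big]=\frac{\bar y^2}{1+t_0}+\sum_{l\ne0\text{ retained}}\frac{f_l^2}{1+t_l}+\sum_{l\text{ discarded}}f_l^2.$$
Discarded indices have $t_l<\eta$. The right side is therefore at most
$$\frac{\eta\bar y^2}{n\mu_0^2}+(1+\eta)(1+6\eta)^2\big\langle f,\rho(n\mu^2K)f\big\rangle.$$

Averaging (3) over independent $x,x'\sim P$ gives
$$\operatorname{tr}K\le\tfrac12\Big(1-\sum_xP(x)^2\Big).\tag{10}$$
Hence $\rho(n\mu^2K)\succeq I/(n\mu^2+2)$, and the negligible terms are absorbed. Substitute into (1) and let $\eta\to0$ slowly. ∎

### A.5 Proof of Theorem 3.3

Write $O=(z,w)$. Recall that the scheme is $(\varepsilon,2\delta)$-differentially private with $\varepsilon\to0$.

**Step 1: the information about one unit.** Fix $i$ and the other covariates $X_{-i}$. Let $Q_x$ be the law of $O$ when $x_i=x$. Put $\bar Q=\sum_xP(x)Q_x$ and $L_i(x)=dQ_x/d\bar Q$. Given $(O,X_{-i})$, the covariate $x_i$ has law $P(x)L_i(x)$.

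For $p,q\ge0$,
$$\sqrt{pq}=\frac14\int_1^\infty\big(\min(p,tq)+\min(q,tp)\big)\,t^{-3/2}\,dt.$$
Moreover, $\int\min(dQ_x,t\,dQ_{x'})=1-\sup_E\{Q_x(E)-tQ_{x'}(E)\}$. By Definition 2.2, this is at least its value for the pair $N(0,1),N(\mu,1)$, minus $\delta$. Hence $\int\sqrt{dQ_x\,dQ_{x'}}\ge e^{-\mu^2/8}-\delta$, and
$$\mathbb E_{\bar Q}\Big(\sqrt{L_i(x)}-\sqrt{L_i(x')}\Big)^2\le\mu^2/4+2\delta.$$

Let $\hat L_i(x)$ be $L_i(x)$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Let $\zeta_i\in\mathcal H$ be $\hat L_i$ minus its $P$-mean. Clipping gives $(\hat L_i(x)-\hat L_i(x'))^2\le4e^\varepsilon(\sqrt{L_i(x)}-\sqrt{L_i(x')})^2$. Together with $(\varepsilon,2\delta)$-privacy, this yields
$$\mathbb E_{\bar Q}|L_i(x)-\hat L_i(x)|\le4\delta,\qquad|\zeta_i(x)|\le3\varepsilon,\qquad\mathbb E\big(\zeta_i(x)-\zeta_i(x')\big)^2\le\bar\mu^2,\tag{11}$$
where $\bar\mu^2=e^\varepsilon(\mu^2+8\delta)=(1+o(1))\mu^2$.

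**Step 2: an approximate integration by parts.** Let $\gamma=\|w\|/\sqrt n$ and $u=w/\|w\|$, with $u$ a fixed unit vector if $w=0$. Then $\gamma\le n$, and the normalization of the scheme gives $\mathbb E\gamma\ge1$. Define random elements $U,Z,V$ of $\mathcal H$ by
$$\langle U,f\rangle=\sum_iu_if(x_i),\qquad Z=\sum_iu_i\zeta_i,\qquad V=U-Z.$$
Then $\Sigma=\mathbb E[\gamma^2UU^*]$. By Cauchy–Schwarz and (11),
$$\mathbb E\big(Z(x)-Z(x')\big)^2\le n\bar\mu^2.\tag{12}$$
Since $Z$ has $P$-mean zero, also $\mathbb EZ(x)^2\le n\bar\mu^2$.

**Lemma A.3.** Let $\Gamma$ be a function of $O$ with $0\le\Gamma\le n$ and $\mathbb E\Gamma=1$. Then $D=\mathbb E[\Gamma VU^*]$ satisfies $\|D-I\|=o(1)$ as an operator on $\mathcal H$, for both the $L^2(P)$ norm and the supremum norm.

*Proof.* Fix $f,g\in\mathcal H$. Put $H_i=\Gamma u_i\sum_{j\ne i}u_jf(x_j)$, which is a function of $(O,X_{-i})$. Then
$$\Gamma\langle V,g\rangle\langle U,f\rangle=\sum_i\big(g(x_i)-\langle g,\zeta_i\rangle\big)\big(\Gamma u_i^2f(x_i)+H_i\big).$$
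Use the conditional law of $x_i$ and the identity $\langle g,\zeta_i\rangle=\langle g,\hat L_i\rangle$. They show that $Df$ is the centered version of
$$x\mapsto\omega(x)f(x)-\sum_i\mathbb E\big[\Gamma u_i^2f(x_i)\zeta_i(x)\big]+\sum_i\mathbb E\big[(L_i(x)-\hat L_i(x))H_i\big],$$
where $\omega(x)=\sum_i\mathbb E[\Gamma u_i^2L_i(x)]$.

By (11) and $\sum_iu_i^2=1$, we have $|\omega(x)-1|\le2\varepsilon+4n^2\delta$. The second term is at most $3\varepsilon\,\mathbb E_P[\omega|f|]$ in absolute value. For the third, $|H_i|\le n\sum_{j\ne i}|f(x_j)|$. Conditioning on $X_{-i}$ bounds that term by $4n^3\delta\,\mathbb E_P|f|$.

These errors are $o(1)$ in both operator norms, and centering has norm at most two in each. ∎

Let $D_0$ and $D_1$ be the operators for $\Gamma=1$ and $\Gamma=\gamma/\mathbb E\gamma$.

**Step 3: two Cramér–Rao inequalities.** Set
$$J=\mathbb E[ZZ^*],\qquad F=\mathbb E[VV^*],\qquad A=\max(F,I)^{-1},$$
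where the maximum is taken spectrally. Let $\vartheta=\|D_0-I\|=o(1)$ in $L^2(P)$. Expanding $\mathbb E[(U-AV)(U-AV)^*]\succeq0$ and using $\|A\|\le1$ gives
$$\mathbb E[UU^*]\succeq2A-AFA-2\vartheta I.$$
Since $J=\mathbb E[UU^*]+F-D_0-D_0^*$, it follows that
$$J+4\vartheta I\succeq F+2A-AFA-2I=A+A^{-1}-2I.$$
The last identity is checked on each eigenspace of $F$. Now $0\prec A\preceq I$, so $\rho(A+A^{-1}-2I)=A$. Operator monotonicity and (5) yield
$$A\succeq\rho(J+4\vartheta I)\succeq(1-o(1))\,\rho(J).\tag{13}$$

Next, fix $f\in\mathcal H$ and take $g=AD_1f$. By Cauchy–Schwarz and $AFA\preceq A$,
$$(\mathbb E\gamma)^2\langle g,D_1f\rangle^2\le\langle g,Fg\rangle\,\langle f,\Sigma f\rangle\le\langle g,D_1f\rangle\,\langle f,\Sigma f\rangle.$$
Since $\mathbb E\gamma\ge1$, this gives $\Sigma\succeq D_1^*AD_1$. With (13),
$$\Sigma\succeq(1-o(1))\,D_1^*\rho(J)D_1.\tag{14}$$

**Step 4: the kernel.** Let $Z'=D_1^{-1}Z$. By Lemma A.3, centering followed by $D_1^{-1}-I$ is a matrix on $\mathbb R^{\mathcal X}$ whose absolute row sums are $o(1)$. Minkowski's inequality and (12) give
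$$\mathbb E\big(Z'(x)-Z'(x')\big)^2\le(1+\vartheta')\,n\mu^2$$
for some $\vartheta'=o(1)$. Enlarge $\vartheta'$ so that also $\|D_1^{-1}\|^2\le1+\vartheta'$ in $L^2(P)$. Then
$$K=\frac{\mathbb E[Z'Z'^*]}{(1+\vartheta')\,n\mu^2}$$
satisfies (3). For every $t>0$,
$$D_1^*(J+tI)^{-1}D_1=\Big(\mathbb E[Z'Z'^*]+tD_1^{-1}(D_1^{-1})^*\Big)^{-1}\succeq\frac{(n\mu^2K+tI)^{-1}}{1+\vartheta'}.$$
Integrating as in (4) and substituting in (14) proves the bound on $\Sigma$.

Finally, (11) gives, for every $x$,
$$\frac1n\sum_i\mathbb E[w_i^2\mid x_i=x]=\frac1n\sum_i\mathbb E[w_i^2L_i(x)]\ge e^{-\varepsilon}\,\mathbb E\gamma^2-4n^2\delta\ge1-o(1).$$
The scheme sees only the covariates, so the last term of (1) is at least $(1-o(1))\sigma^2$. This proves the second claim. ∎

### A.6 Proofs of Corollaries 4.1–4.4

By Theorems 3.1–3.3, it suffices to optimize over $\rho(NK)$ with $N=n\mu^2$ and $K\in\mathcal K$. For orthonormal $f_1,\dots,f_d$, Jensen's inequality gives
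$$\frac1d\sum_a\langle f_a,\rho(NK)f_a\rangle\ge\rho\Big(\frac Nd\sum_a\langle f_a,Kf_a\rangle\Big).\tag{15}$$

*Corollary 4.1.* By (10), $\operatorname{tr}K\le(C-1)/(2C)$. Inequality (15) gives the lower bound, and $K=I/(2C)\in\mathcal K$ attains it.

*Corollary 4.2.* Average $K$ over the permutations of regions that preserve the partition into countries. The average lies in $\mathcal K$. It acts on $\mathcal H_a$ as a scalar $\lambda_a$, equal to the normalized trace of $K$ there. By (15), $r_a\ge(1-o(1))\rho(N\lambda_a)$, and the averaged kernel attains these values. The left side of (3) equals $2C_1\lambda_1+2(C_2-C_1)\lambda_2$ for regions in different countries. It equals $2C_2\lambda_2$ for distinct regions in one country.

*Corollary 4.3.* The first claim follows from (10) and (15). On the cube, averaging (3) over the pairs $(x,-x)$ shows that $K$ has trace at most $1/4$ on the odd functions. Apply (15) to the coordinate functions. The bound is attained by $1/(4d)$ times the projection onto linear functions.

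*Corollary 4.4.* We have $N\rho(NK)\succeq(K+2I/N)^{-1}$, and $N\rho(NK)\preceq K^{-1}$ when $K\succ0$. For fixed $P$, the operator $K+2I/N$ lies in $(1+O(1/N))\mathcal K$. ∎

### A.7 Proof of Theorem 4.5

Let $N_c$ be the size of cluster $c$, and let $S_c$ be the sum of its assignments.

**Upper bound.** We use an exponential mechanism (McSherry and Talwar, 2007). Independently in each cluster, tilt the uniform assignment by $e^{-W(S_c)}$, where $W(s)=\varepsilon'(s^2+\sqrt k)^{1/2}$. Since $|W'|\le\varepsilon'$ and $|W''|\le\varepsilon'k^{-1/4}$,
$$\tfrac12\big(e^{-W(s+1)}+e^{-W(s-1)}\big)=e^{-W(s)+o(\varepsilon')}$$
uniformly in $s$. Adding a unit therefore changes the logarithm of a cluster's normalizing constant by $o(\varepsilon')$, whatever its size. Moving a unit changes $\log\mathbb P_X(z)$ by at most $(2+o(1))\varepsilon'$. The design is thus $\varepsilon$-private for some $\varepsilon'=(1/2-o(1))\varepsilon$.

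By sign symmetry within each cluster, $\Sigma=(\mathbb ES_1^2/k)\,I$. When $N_1/k\to1$, the central limit theorem gives $\mathbb E[S_1^2\mid N_1]/k\to r(a)$. The tilt decreases in $|S_1|$, so this conditional expectation is always at most $N_1/k$. Uniform integrability completes the upper bound.

**Lower bound: a limiting constraint.** Let $U_c=(S_c-\bar S)/\sqrt k$, where $\bar S$ is the average of the $S_c$. Let $\hat\pi$ be the empirical law of the $U_c$, and write $\pi(g)=\int g\,d\pi$. Then $\operatorname{tr}\Sigma=C\,\mathbb E\hat\pi(u^2)$.

Pass to a subsequence on which $\operatorname{tr}\Sigma/C$ tends to its lower limit $r_*$, which we may assume finite. Along a further subsequence, $\hat\pi$ converges in distribution, for the $W_1$ topology, to a random law $\pi$. This law has mean zero, and $\mathbb E\pi(u^2)\le r_*$.

Fix $g\in C_c^\infty(\mathbb R)$ and a bounded, nonnegative, $W_1$-Lipschitz functional $\Psi$. Put $B_c=\Psi(\hat\pi)(g(U_c)-\hat\pi(g))$. Since $\sum_cB_c=0$,
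$$\Psi(\hat\pi)\,\hat\pi(ug)=\frac1C\sum_cU_cB_c=\frac{\sqrt k}n\sum_iz_iB_{x_i}.\tag{16}$$

Let $B^{-i}$ be computed with unit $i$ deleted. The deletion moves $\hat\pi$ by $O(1/(C\sqrt k))$ in $W_1$. Taylor expansion gives, uniformly,
$$\sqrt k\,z_i\big(B_{x_i}-B^{-i}_{x_i}\big)=\Psi(\hat\pi)\,g'(U_{x_i})+o(1).$$
Since $\mathbb E|N_c/k-1|\to0$, the average of this over $i$ is $\Psi(\hat\pi)\hat\pi(g')+o(1)$ in $L^1$.

Given $(z,X_{-i})$, the posterior probabilities of the clusters differ by a factor of at most $e^\varepsilon$. They therefore lie in an interval of length $(e^\varepsilon-1)/C$. Using $\sum_cB_c^{-i}=0$, we get
$$\sqrt k\,\big|\mathbb E[z_iB^{-i}_{x_i}\mid z,X_{-i}]\big|\le(a+o(1))\,\frac1C\sum_c|B_c^{-i}|.$$

Taking expectations and limits in (16) now gives
$$\mathbb E\Big[\Psi(\pi)\Big(\pi(g'-ug)-a\,\pi\big(|g-\pi(g)|\big)\Big)\Big]\le0.$$
Since $\Psi$ is arbitrary, a countable dense family of test functions shows that almost surely
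$$|\pi(g'-ug)|\le a\,\pi\big(|g-\pi(g)|\big)\qquad\text{for all }g\in C_c^\infty(\mathbb R).\tag{17}$$

**Lower bound: the extremal law.** It remains to show that (17) forces $\operatorname{Var}(\pi)\ge r(a)$. By the Hahn–Banach theorem in $L^1(\pi)$, there is a function $\chi$ with $|\chi|\le a$ such that $\pi(g'-ug)=\pi((\chi-\pi(\chi))g)$ for all $g$. Thus $\pi'=-(u+\chi-\pi(\chi))\pi$ in the sense of distributions. After a translation, $\pi$ has density proportional to $e^{-u^2/2-W(u)}$ for some $a$-Lipschitz function $W$.

Let $m$ and $s^2$ be its mean and variance. Choose $W_1(u)=a|u-u_1|+c$, with $u_1\in[m-s,m+s]$, to agree with $W$ at $m\pm s$. Then $W_1\le W$ inside this interval and $W_1\ge W$ outside it. Hence
$$\int\big((u-m)^2-s^2\big)\,e^{-u^2/2-W_1(u)}\,du\le0,$$
so the law defined by $W_1$ has variance at most $s^2$.

That law is a translate of the density proportional to $e^{-u^2/2-a|u|-u_1u}$. For $u_1=0$ this density is a mixture of laws $N(0,v)$, because $e^{-a|u|}$ is a mixture of centered Gaussian functions. Its variance is then $\mathbb Ev=r(a)$. For general $u_1$, the components keep their variances, and the mixing law is reweighted by the increasing function $e^{u_1^2v/2}$. The variance is therefore at least $r(a)$. Thus $s^2\ge r(a)$, and $r_*\ge r(a)$. ∎
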